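# Ranking by Deque Position: Short Proofs for Work-Stealing and Parallel Cache Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Napier and Sun give two theorems in their study of the randomized work-stealing (RWS) scheduler. One bounds the number of steal attempts. The other, labelled their main theorem, solves the recurrences behind their parallel cache bounds. We give self-contained proofs of both.

Our first contribution is a simpler proof that a binary-forking computation of span $D$ makes $O(PD)$ steal attempts on $P$ processors with high probability. We keep their asynchronous setting, in which the overlap of attempts is bounded and busy processors keep pace with thieves. The idea is to rank a node by twice its height plus its position in the deque. Beyond linearity of expectation, the only probabilistic tool is Markov's inequality.

Our second contribution is a more direct route to the cache bounds. The recurrence theorem itself needs only the textbook geometric sum. Under the same conventions on data layout and stack costs as theirs, we also derive their cache bounds from one tiling argument, without the two earlier cache analyses on which they rely.

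## 1 Introduction

Most fork-join programs are run by a randomized work-stealing scheduler. Its basic guarantee, due to Blumofe and Leiserson [5], is that $P$ processors make only $O(PD)$ steal attempts on a computation of span $D$. Bounds on running time and cache misses are derived from this fact, so a short and complete proof is worth having.

Gu, Napier and Sun [10] state the guarantee for asynchronous processors (their Theorem 2.1) and give an argument designed for teaching. They then bound the parallel cache complexity of ten algorithms using a theorem on recurrences (their Theorem 4.2, the "Main Theorem"). We prove both theorems and keep their numbers.

The obstacle in the steal bound is that a thief takes the *top* entry of a deque, while the node that delays the computation may lie further down. The usual remedy is to prove that deques are sorted by depth, so that the top entry is the one that matters. We avoid this step. A steal moves *every* entry one place closer to the top, and we count that as progress for all of them. Each node can then be analyzed separately.

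For the cache bounds, [10] imports the cost of each primitive from Frigo and Strumpen [9] and solves a recurrence by the master method [3]. When the last term of the solution is too large, it is replaced using a result of Cole and Ramachandran [6]. We obtain all the terms together by cutting each primitive into tiles of a suitable size.

This paper contains three results.

1. A proof of the steal bound from two short lemmas, for every single-root DAG of out-degree at most two, under the timing assumptions of [10] (Section 3).
2. A direct proof of the recurrence theorem (Section 4.2). This is the standard recursion-tree calculation, and we claim no novelty for it.
3. A cache bound for fork-join computations built from grid primitives (Theorem 4.4). Under the costing conventions of [10], it gives all the new bounds in their Table 1.

## 2 Preliminaries

### 2.1 Nested Parallelism

A computation is a finite DAG of instructions with one root and out-degree at most two. A node is *ready* if it has not been executed but all its predecessors have. The predecessor executed last *enables* it.

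Section 3 needs no further structure. Section 4 considers *fork-join* (series-parallel) computations, in which each fork starts a continuation branch and a spawned branch that meet at a matching join. The *serial order* lists a fork, then its continuation branch, its spawned branch, and its join.

### 2.2 Work-Span Measure

The *work* $W$ is the number of nodes. The *height* $h(v)$ is the number of nodes on a longest path starting at $v$, and the *span* $D$ is the height of the root. Since out-degrees are at most two, $W<2^D$.

A bound $O(f)$ holds *with high probability* (whp) if, for every $c\ge1$, the bound $O(cf)$ holds with probability at least $1-W^{-c}$.

### 2.3 The RWS Scheduler

There are $P\ge2$ processors. A *busy* processor holds a *current* node and a deque of other ready nodes. An *idle* processor holds nothing. Initially one processor has the root as its current node. The state changes by two kinds of moves.

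- **Execution.** A processor executes its current node. If this enables one node, that node becomes current. If it enables two, the continuation becomes current and the spawned node is *pushed* on the bottom of the deque. If it enables none, the processor *pops* the bottom entry and makes it current, or becomes idle if the deque is empty.
- **Theft.** An idle processor removes the top entry of another processor's deque and makes it current.

Until the computation finishes, idle processors make *attempts*. An attempt occupies an interval of time. It starts by drawing a victim uniformly from the other $P-1$ processors, independently of the past. A successful attempt ends with a theft. An attempt fails only if the victim's deque is empty at some moment during it, or if it overlaps a successful attempt on the same victim.

An adversary who sees the past, but not future draws, chooses all timings and breaks all ties. It is subject to the two assumptions of [10], where $k\ge1$ is a constant integer.

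- **(A1)** During one attempt, each other processor starts at most $k$ attempts.
- **(A2)** Between the starts of two attempts by the same processor, every processor that stays busy executes a node.

In [10], (A1) is worded for a failed attempt and the wait before its retry. That wait lasts at least as long as a successful steal, so we use the same limit for both kinds of attempt.

**Theorem 2.1.** *Under (A1) and (A2), the number $S$ of attempts, successful or not, satisfies*
$$\Pr\big[S>(2k+1)P\,(10D+3\lambda)\big]\le 2^{-\lambda}$$
*for every integer $\lambda\ge0$. In particular, $S=O(PD)$ whp.*

### 2.4 Cache Complexity

Each processor has a private ideal cache [8] of $M$ words in blocks of $B$ words, where $M/B$ is at least a sufficiently large constant. The total number of block transfers is $Q_P$. We need one property of the model: if a processor executes a run of nodes that touches $z\le M/B$ blocks, the run costs $O(z)$.

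We follow the costing conventions of [10]:

- The operands of each recursive call are contiguous, with matrices in bit-interleaved form.
- A change of layout is charged as a bit-interleaved transposition.
- There is no charge for false sharing or for splitting the execution stack among processors. Stack storage is counted as if laid out as in the serial run.

## 3 A Shorter RWS Analysis

Blumofe and Leiserson [5] prove the steal bound with delay sequences in an augmented DAG. Arora, Blumofe and Plaxton [2] give each ready node a weight exponential in its depth in the enabling tree. They show that deques are sorted by depth and deduce that the top entry carries most of a processor's weight. They finish with a balls-and-weighted-bins lemma and a Chernoff bound. Tchiboukdjian, Gast and Trystram [11] shorten the probabilistic part by tracking the expected potential, but they assume synchronous steps and use the sortedness lemma of [2].

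Gu, Napier and Sun [10] apply a Chernoff bound to each path and take a union bound over $2^D$ paths. Their Lemma 3.3 requires a task to be available at every attempt. A complete version of that argument must also handle path nodes buried under older deque entries, and paths waiting at joins.

Our proof takes exponential weights from [2] and the use of expectations from [11]. The ingredient we have not found in earlier work is the deque position in the exponent. With it, we need no sortedness or top-heaviness lemma, no weighted bins, no Chernoff bound and no enumeration of paths. Joins need no separate treatment.

For a node $v$ in a deque, let $q(v)$ be its position, counting the top entry as $1$. For a current node $v$, let $q(v)$ be the length of its processor's deque. The *rank* and *weight* of a ready node are
$$r(v)=2h(v)+q(v),\qquad w(v)=4^{r(v)}.$$

**Lemma 3.1.** *No move raises the rank of a ready node. A theft lowers the rank of every node that the victim held, and a pop lowers the rank of the popped node. The nodes enabled by executing $v$ have total weight at most $w(v)/2$.*

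*Proof.* A theft lowers $q$ by one for each node that the victim held. This includes the stolen node, which goes from position $1$ to being current on a processor with an empty deque. A pop lowers $q$ by one for the popped node. Pushes and pops do not move the other entries.

A node $u$ enabled by $v$ has $h(u)\le h(v)-1$ and $q(u)\le q(v)+1$. Hence $w(u)\le w(v)/4$, and there are at most two such nodes. ∎

Number the attempts by starting time, and let $L=(2k+1)P$. Divide time into consecutive *rounds*, with round $t$ ending just before attempt $tL+1$ starts. If there is no such attempt, the round is *incomplete*. A node that is ready at the start of a round is *stuck* if the round is complete and, at its end, the node is still ready with the same rank.

**Lemma 3.2.** *Given any history up to the start of a round, each ready node is stuck in that round with probability at most $1/2$.*

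*Proof.* Let processor $\Pi$ hold $v$, and suppose that $v$ is stuck. By Lemma 3.1, $v$ is not popped and nothing is stolen from $\Pi$ during the round. So $v$ stays in place and $\Pi$ stays busy. The round's attempts all come from the other $P-1$ processors, so one of them makes two, and by (A2) $\Pi$ executes a node. Thus $v$ is not the current node. It is in the deque, which is therefore nonempty throughout the round.

By (A1), attempt $i$ ends before attempt $i+kP$ starts. So each of the first $P$ attempts of the round ends within the round, as does every attempt overlapping it. If one of these $P$ attempts had chosen $\Pi$, then it or an overlapping attempt would have stolen from $\Pi$ during the round. Hence all $P$ are made by other processors and miss $\Pi$.

Whatever has happened before, an attempt by another processor chooses $\Pi$ with probability at least $1/P$. So $P$ successive misses have probability at most $(1-1/P)^P<1/2$. ∎

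*Proof of Theorem 2.1.* Let $\Phi_t$ be the total weight of the ready nodes at the end of round $t$, or $0$ if that round is incomplete. Initially $\Phi_0=16^D$.

Consider a node $v$ that is ready at the start of round $t$, with weight $w(v)$. During the round, follow the total weight of the ready nodes among $v$, the nodes it enables, the nodes they enable, and so on. By Lemma 3.1 this total never rises, and it is at most $w(v)/2$ once $v$ is executed or loses rank. Every node ready at the end of the round is counted for some $v$, so
$$\Phi_t\le\sum_v w(v)\left(\tfrac12+\tfrac12\,\mathbf 1[v\text{ is stuck}]\right).$$
Lemma 3.2 now gives $\mathbb E[\Phi_t]\le\frac34\,\mathbb E[\Phi_{t-1}]$.

If $S>tL$, some node is ready at the end of round $t$, so $\Phi_t\ge1$. By Markov's inequality,
$$\Pr[S>tL]\le 16^D(3/4)^t.$$
Take $t=10D+3\lambda$, and use $(3/4)^{10}<1/16$ and $(3/4)^3<1/2$. For the whp statement take $\lambda=\lceil cD\rceil$, so that $2^{-\lambda}\le W^{-c}$. ∎

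The proof also covers computations whose DAG depends on the schedule, provided that every run has span at most $D$. Define $h(v)$ instead as $D$ minus the number of enabling steps from the root to $v$. This is known when $v$ becomes ready, and both lemmas hold unchanged.

## 4 A Direct Analysis of Parallel Cache Complexity

### 4.1 Related Work

Acar, Blelloch and Blumofe [1] charge each steal one reload of the cache. Frigo and Strumpen [9], and then Cole and Ramachandran [6], get better bounds by splitting the serial order into pieces executed without interruption. Gu, Napier and Sun [10] observe that such bounds should be applied to each low-span primitive rather than to the whole algorithm. Their primitives are the grids of Blelloch and Gu [4]. We use both of these ideas, together with the usual tiling of a cache-oblivious recursion [8].

### 4.2 Our Approach

We begin with the recurrence theorem. We supply a base case, which [10] leaves implicit.

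**Definition 4.1** ([10]). An *$(\alpha,\beta,k,l,m)$-recurrence* is
$$Q(n)=\alpha\,Q(n/\beta)+\sum_i k_i\,n^{l_i}\log^{m_i}n\qquad(n>1),$$
with $Q(n)=O(\sum_i k_i)$ for $n\le1$. The sum is finite, and $\alpha>0$, $\beta>1$ and $l_i,m_i\ge0$ are constants. The coefficients $k_i\ge0$ may depend on $P$, $M$ and $B$.

**Theorem 4.2.** *Let $\gamma=\log_\beta\alpha$. For $n\ge2$, with a hidden constant independent of the $k_i$,*
$$Q(n)=O\Big(\sum_{l_i>\gamma}k_i n^{l_i}\log^{m_i}n+\sum_{l_i=\gamma}k_i n^{l_i}\log^{m_i+1}n+\sum_{l_i<\gamma}k_i n^{\gamma}\Big).$$

*Proof.* There are $(n/x)^\gamma$ subproblems of each size $x=n,n/\beta,n/\beta^2,\dots$. The base cases cost $O(n^\gamma\sum_i k_i)$, which is within the bound. The $i$-th term contributes
$$k_i\,n^\gamma\sum_{x>1}x^{l_i-\gamma}\log^{m_i}x,$$
where $x$ runs over these $O(\log n)$ sizes.

If $l_i\ge\gamma$, bound $\log x$ by $\log n$. The remaining geometric sum is $O(n^{l_i-\gamma})$ when $l_i>\gamma$, and $O(\log n)$ when $l_i=\gamma$. If $l_i<\gamma$, the summand is $O(x^{-(\gamma-l_i)/2})$, so the sum is $O(1)$. ∎

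To get cache bounds from this theorem, one still needs the parallel cost of each primitive and a separate $O(PD)$ bound on the last term. The next two statements provide both at once.

A *call* is the sub-DAG of one procedure invocation. It has one entry and one exit, and it is an interval of the serial order. A *cut* is a pair of nodes that are adjacent in the serial order but are not executed one after the other by the same processor.

**Lemma 4.3.** *In a fork-join computation under (A1) and (A2), a call $H$ of span $D_H$ contains $O(P(D_H+\lambda))$ cuts with probability at least $1-2^{-\lambda}$.*

*Proof.* A cut can occur only just before or just after a spawned branch. Suppose that the first node of this branch is not stolen. Then nothing below it in the deque is stolen either. Its owner finishes the continuation branch and pops it, and whoever finishes the spawned branch goes on to the join. Neither cut occurs. So $H$ has at most two cuts for each theft of a node spawned in $H$.

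To count these thefts, give weight only to nodes of $H$, measure heights within $H$, and count only entries of $H$ in $q$. Until the first such theft, $H$ runs on one processor, and its weight stays at most $16^{D_H}$ as in Lemma 3.1. By the time of that theft, all older entries have left this processor's deque. Thieves start with empty deques, so from then on a processor that holds a node of $H$ holds only nodes of $H$.

The proof of Theorem 2.1 therefore applies to $H$, counting attempts from that theft until $H$ finishes. Attempts that started earlier add at most $P$ thefts. ∎

For $d\in\{2,3\}$ and $s$ a power of two, a *$d$-grid of side $s$* performs $s^d$ updates on $d$ arrays of $s^{d-1}$ entries [4]. Matrix multiplication is the case $d=3$. The algorithm runs $2^d$ grids of side $s/2$ in parallel, half of them writing to a temporary array on the stack. Parallel loops initialize this array and add it to the output. The span is $O(\log^2 s)$.

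For any power of two $b\le s$, the serial order of a grid splits into $O((s/b)^d)$ intervals, called *tiles*, each touching $O(b^{d-1}/B+1)$ blocks. To see this, make each subcall of side $b$ a tile, and divide the loops of larger subcalls into chunks of $b^{d-1}$ entries. The subcalls of side $x>b$, including their forks and joins, contribute
$$O\big((s/x)^d(x/b)^{d-1}\big)=O\big((s/b)^d\cdot b/x\big)$$
tiles, and these counts sum geometrically.

**Theorem 4.4.** *Assume (A1), (A2) and the conventions of Section 2.4. Suppose that a fork-join computation consists of $d$-grid calls of sides $s_1,s_2,\ldots\ge B^{1/(d-1)}$, and of $R$ further intervals of the serial order that each touch $O(1)$ blocks. Let $U=\sum_i s_i^d$ and $V=\sum_i s_i^{d-1}$. Then whp*
$$Q_P=O\left(\frac{U}{BM^{1/(d-1)}}+(P\log^2W)^{1/d}\,\frac{V}{B}+R+PD\right).$$

*Proof.* Let $X=P\log^2W$. Apply Lemma 4.3 with $\lambda=\Theta(c\log W)$ to the whole computation and to each of its at most $W$ grid calls. Whp there are $O(PD)$ cuts in total and $O(X)$ in each grid call. The $R$ further intervals then cost $O(R+PD)$.

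Let $b_0=B^{1/(d-1)}$. Let $b_1=\Theta(M^{1/(d-1)})$ be at least $b_0$ and small enough that tiles with $b\le b_1$ fit in cache. Tile a grid call of side $s$ using
$$b=\max\{b_0,\ \min\{b_1,\ s/X^{1/d}\}\},$$
rounded down to a power of two. The tile boundaries and the cuts divide the call into runs. Each run is executed by one processor at cost $O(b^{d-1}/B)$.

If the maximum is $b_0$, each cut adds $O(1)$, for a total of $O(PD)$ over all calls. Otherwise $X\le(s/b)^d$, so the number of cuts is $O((s/b)^d)$, like the number of tiles. In either case the remaining cost of the call is
$$O\left(\Big(\frac sb\Big)^d\,\frac{b^{d-1}}{B}\right)=O\left(\frac{s^d}{bB}\right)=O\left(\frac{s^d}{b_1B}+X^{1/d}\,\frac{s^{d-1}}{B}\right).$$
Summing over the calls proves the theorem. ∎

### 4.3 Example: Kleene's Algorithm

On an $n\times n$ matrix, Kleene's algorithm makes two recursive calls and six matrix multiplications, all of side $n/2$. Its span is $O(n)$.

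Stop expanding the recursion at subproblems that occupy $O(1)$ blocks, so that $R=O(n^2/B+1)$. There are $O(n/s)$ multiplications of each side $s=n/2,n/4,\dots$, giving $U=O(n^3)$ and $V=O(n^2)$. By Theorem 4.4, whp
$$Q_P=O\left(\frac{n^3}{B\sqrt M}+P^{1/3}\log^{2/3}n\cdot\frac{n^2}{B}+Pn\right).$$

### 4.4 Other Applications

We take the recursive structure and span bounds of the other algorithms from [10, Section 4.4 and Table 1]. For each one, $U$ and $V$ are geometric sums that do not involve $P$, $M$ or $B$. Table 1 lists them.

As before, stop the recursion at subproblems that occupy $O(1)$ blocks. GAP and protein folding also use transpositions of $s\times s$ arrays, and batches of $s$ grids of side $s<B$. Under the conventions of Section 2.4, each of these splits into $O(s^2/B+1)$ intervals that touch $O(1)$ blocks. Summing over the recursion gives $R=O(V/B+1)$ for every value of $V$ in the table, so $R$ is absorbed by the other terms.

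| Algorithm | $d$ | $U$ | $V$ | $D$ | Second term of Theorem 4.4 |
|---|---|---|---|---|---|
| Kleene, Gaussian elimination | 3 | $n^3$ | $n^2$ | $n$ | $P^{1/3}\log^{2/3}n\cdot n^2/B$ |
| Triangular solver | 3 | $n^3$ | $n^2\log n$ | $n$ | $P^{1/3}\log^{5/3}n\cdot n^2/B$ |
| Cholesky, LU | 3 | $n^3$ | $n^2\log n$ | $n\log n$ | $P^{1/3}\log^{5/3}n\cdot n^2/B$ |
| Parenthesis | 3 | $n^3$ | $n^2\log n$ | $n^{\log_23}$ | $P^{1/3}\log^{5/3}n\cdot n^2/B$ |
| LWS | 2 | $n^2$ | $n\log n$ | $n$ | $P^{1/2}\log^2n\cdot n/B$ |
| GAP | 2 | $n^3$ | $n^2\log n$ | $n^{\log_23}$ | $P^{1/2}\log^2n\cdot n^2/B$ |
| RNA | 2 | $n^4$ | $n^2\log n$ | $n^{\log_23}$ | $P^{1/2}\log^2n\cdot n^2/B$ |
| Protein folding | 2 | $n^3$ | $n^2$ | $n\log^2n$ | $P^{1/2}\log n\cdot n^2/B$ |

**Table 1.** Asymptotic upper bounds. The last column plus $PD$ is the parallel overhead stated in [10].

### 4.5 Discussions

The asymptotic bounds above are those of [10]; what has changed is their derivation. The steal bound uses only (A1) and (A2). The cache bounds also depend on the conventions of Section 2.4, which we have adopted rather than proved for an implementation. In particular, the GAP and protein folding rows depend on the charge for changing layout. We have not addressed the polylogarithmic gap to the known lower bounds, or the edit distance problem left open in [10].

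## References

[1] U. A. Acar, G. E. Blelloch, R. D. Blumofe. The data locality of work stealing. *Theory of Computing Systems* 35(3), 2002.

[2] N. S. Arora, R. D. Blumofe, C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. *Theory of Computing Systems* 34(2), 2001.

[3] J. L. Bentley, D. Haken, J. B. Saxe. A general method for solving divide-and-conquer recurrences. *SIGACT News* 12(3), 1980.

[4] G. E. Blelloch, Y. Gu. Improved parallel cache-oblivious algorithms for dynamic programming and linear algebra. arXiv:1809.09330.

[5] R. D. Blumofe, C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM* 46(5), 1999.

[6] R. Cole, V. Ramachandran. Revisiting the cache miss analysis of multithreaded algorithms. *LATIN*, 2012.

[7] T. H. Cormen, C. E. Leiserson, R. L. Rivest, C. Stein. *Introduction to Algorithms*, 3rd edition. MIT Press, 2009. Chapter 4 contains the recursion-tree calculation used for Theorem 4.2.

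[8] M. Frigo, C. E. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. *FOCS*, 1999.

[9] M. Frigo, V. Strumpen. The cache complexity of multithreaded cache oblivious algorithms. *Theory of Computing Systems* 45(2), 2009.

[10] Y. Gu, Z. Napier, Y. Sun. Analysis of work-stealing and parallel cache complexity. *APoCS*, 2022. arXiv:2111.04994.

[11] M. Tchiboukdjian, N. Gast, D. Trystram. Decentralized list scheduling. *Annals of Operations Research* 207, 2013. arXiv:1107.3734.
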